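# Sharp Thresholds for Finding and Tracking a Principal Component Under Adaptive Linear Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Krylov methods find a leading eigenvector through matrix–vector products, and each product reveals $d$ numbers at once. A learner who chooses linear measurements one at a time can react sooner. We determine exactly what this freedom is worth in the spiked Wigner model with signal strength $\lambda$. For $\lambda>1$, finding the top eigenvector takes $(1+o(1))\,d\log d/r$ adaptive measurements, where $r>0$ solves $r=\lambda^2(1-e^{-r})$. With a constant factor fewer, every output is asymptotically orthogonal to it. The Lanczos method needs more than twice this number, and the ratio is unbounded in $\lambda$. When the spike drifts, the gap becomes qualitative. Suppose consecutive spikes have correlation $a$ and each snapshot may be measured $d$ times. The threshold for tracking is $a^2e^{\lambda^2}=1$, whereas for one matrix–vector product per snapshot it is $a^2(1+\lambda^2)=1$. We also obtain both thresholds for batches of size $d/N$, for every $N$. The proofs rest on a matrix-valued decomposition of the learner's information into a used part and an unused part.

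## 1 Introduction

Finding a principal component from limited access to a matrix is a basic problem of sequential learning. A measurement is informative only if it is aligned with the hidden direction, and the learner must discover that direction from earlier measurements. Progress therefore starts slowly and compounds. The complexity of the problem is set by the fastest rate at which it can compound.

This rate has mostly been studied for matrix–vector products. In the spiked Wigner model, Simchowitz, El Alaoui and Recht (2018) showed that $k$ adaptive products give squared overlap at most of order $\lambda^{4k}/d$ with the spike. Zhang (2026) identified $\log d/(2\log\lambda)$ as the critical degree for polynomial methods started from a random vector.

Scalar measurements are more flexible. They include entries, vector–matrix–vector queries (Rashtchian et al., 2020; Needell et al., 2022) and arbitrary linear sketches. Kacham and Woodruff (2023) asked whether the power method remains optimal against general linear measurements. For a nonsymmetric spiked model and $k\ge d$ measurements per round, they proved that $\Omega(\log(d^2/k)/\log\log d)$ rounds are needed. This leaves open the total number of measurements needed by a fully adaptive learner, and whether Krylov methods attain it. For drifting subspaces, earlier work analyzes particular algorithms on incomplete streams (Wang et al., 2018) or studies fully observed samples (Bienstock et al., 2022). We know of no algorithm-independent threshold for tracking under a budget of adaptive measurements.

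Our approach comes from control with bilinear observations. Maynard-Zhang et al. (2026) observed that, near an uninformed belief, the second moment of the state estimate is multiplied at each step by a fixed factor. They bound all policies with a telescoping quadratic identity, and they show that a small probe can be amplified by the actions that follow it. We carry these ideas over to matrix measurements, with the score in place of the Kalman estimate. The new difficulty is that measuring a row of a fixed matrix uses it up until the estimate has changed. Our contributions are as follows.

1. We find the exact number of adaptive linear measurements needed to recover the spike, and the exponent of the best overlap below that number. A staggered version of the Lanczos method is optimal, and every matrix–vector algorithm loses a factor greater than two.
2. We find the exact threshold for tracking a drifting spike. On an explicit range of parameters, sequential measurements maintain constant squared overlap, while one matrix–vector product per snapshot gives only $O(1/d)$.

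Table 1 lists the thresholds.

| Access | Measurements to find the spike | Tracking threshold |
|---|---|---|
| Batches of size $d$ (includes matrix–vector products) | $d\log d/\log\lambda^2$ | $a^2(1+\lambda^2)=1$ |
| Batches of size $d/N$ | $d\log d/r_N$ | $a^2(1+\lambda^2/N)^N=1$ |
| One measurement at a time | $d\log d/r_\infty$ | $a^2e^{\lambda^2}=1$ |

*Table 1: The rates $r_N$ are defined in (3.1). The first row serves as the benchmark.*

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean norm and $\mathbb S^d$ for the symmetric $d\times d$ matrices with the Frobenius inner product. Limits are taken as $d\to\infty$ with all other parameters fixed. Constants $c,C>0$ may depend on those parameters but not on $d$ or on the policy.

**Problem setting.** The hidden matrix is
$$M=\frac{\lambda}{d}\,xx^\top+W,\qquad x\sim\mathcal N(0,I_d).$$
Here $W$ is an independent GOE matrix, normalized so that $\sqrt{d/2}\,W$ is a standard Gaussian element of $\mathbb S^d$. A measurement is a matrix $A$, and its answer is the exact value $\langle A,M\rangle$. We write $v_1$ for the top unit eigenvector of $M$.

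In the *tracking* problem there are snapshots $M_j=\frac\lambda d x_jx_j^\top+W_j$ for $j\ge1$, with independent GOE matrices $W_j$. For a fixed $a\in(0,1)$, the spike evolves as
$$x_j=ax_{j-1}+\sqrt{1-a^2}\,w_j,$$
where $x_0,w_1,w_2,\dots$ are independent $\mathcal N(0,I_d)$ vectors. The learner cannot return to an earlier snapshot.

**Policies.** Policies may be randomized and have unlimited memory and computation. For $N\in\mathbb N$, an *$N$-batch policy* submits batches of at most $\lceil d/N\rceil$ measurements. It sees the answers at the end of each batch and is charged $\lceil d/N\rceil$ per batch. An *$\infty$-batch policy* chooses each measurement after seeing all earlier answers. Every matrix–vector algorithm is a $1$-batch policy. In tracking, the budget per snapshot is $N$ batches, or $d$ measurements when $N=\infty$.

**Objectives.** The learner outputs a unit vector $v$. In tracking, it outputs a unit vector $\hat v_j$ after each snapshot. We measure performance by the overlap $\mathbb E(v^\top x)^2/d$. An output fixed in advance has overlap $1/d$.

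## 3 The Spiked Model as a Bilinear Observation Problem

### 3.1 Overview of the Main Results

For $\lambda>1$, define $r_N$ and $r_\infty$ as the positive solutions of
$$\frac{\lambda^2}{N}\sum_{k=1}^N e^{-r_Nk/N}=1,\qquad \lambda^2\int_0^1e^{-r_\infty u}\,du=1. \tag{3.1}$$
The second equation says that $r_\infty=\lambda^2(1-e^{-r_\infty})$. For $\lambda>0$, put $\Gamma_N=(1+\lambda^2/N)^N$ and $\Gamma_\infty=e^{\lambda^2}$.

**Theorem 1 (Finding the spike).** *Fix $\lambda>1$, $N\in\mathbb N\cup\{\infty\}$ and $\tau>0$. Consider $N$-batch policies with budget $T=\lfloor\tau d\log d\rfloor$.*

*(a) If $\tau r_N<1$, the best overlap is $d^{\,\tau r_N-1+o(1)}$. Moreover, every policy has $v^\top v_1\to0$ in probability.*

*(b) If $\tau r_N>1$, a polynomial-time policy using only queries $e^\top Mq$ achieves $(v^\top v_1)^2\to1$ in probability.*

**Theorem 2 (Tracking the spike).** *Fix $\lambda>0$, $a\in(0,1)$ and $N\in\mathbb N\cup\{\infty\}$. The following hold for all large $d$.*

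*(a) If $a^2\Gamma_N<1$, every $N$-batch policy has overlap at most $C/d$ at every snapshot.*

*(b) If $a^2\Gamma_N>1$, a polynomial-time $N$-batch policy has overlap at least $c$ at every snapshot $j\ge C\log d$.*

### 3.2 Model and Score Recursion

By Gram–Schmidt, we may take the queries $A_1,A_2,\dots$ to any one matrix to be orthonormal in $\mathbb S^d$. The rescaled answers are
$$y_t=\sqrt{d/2}\,\langle A_t,M\rangle=\frac\kappa2\,x^\top A_tx+\xi_t,\qquad \kappa^2=\frac{2\lambda^2}{d}.$$
Given the spike and the past, $\xi_t$ is standard Gaussian.

Define the *score* $s$ as follows. It starts at zero, and measurement $t$ adds $\kappa\,\xi_tA_tx$ to it. In tracking, $x$ denotes the current spike, and $s$ is multiplied by $a$ whenever a new snapshot begins. The learner cannot compute $s$, but $s$ limits what the learner can do.

**Lemma 1.** *If $A\in\mathbb S^d$ has $\|A\|_F=1$ and is determined by the current transcript, then*
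$$\mathbb E|Ax|^2\le 2+\mathbb E|As|^2 .$$
*In particular, every output satisfies $\mathbb E(v^\top x)^2\le 2+\mathbb E|s|^2$.*

The proof, in Appendix A, is the integration by parts behind the van Trees inequality (Gill and Levit, 1995). Fisher information is also used in the adaptive lower bounds of Rajaraman and Han (2026).

### 3.3 Information Strength

The following heuristic explains (3.1) and is not used in the proofs. Let $\sigma(t)$ be the value of $\mathbb E|s|^2$ after $td$ measurements. Measuring an untouched row of $M$ against the current estimate adds about $\lambda^2\sigma(t)/d$. With $d$ untouched rows this compounds to a factor $e^{\lambda^2}$, which is $\Gamma_\infty$.

A second visit to a row collects only what the estimate has gained since the first visit. In total, each row therefore contributes $\lambda^2/d$ times the value of $\sigma$ at its last visit. The $d$ last visits occur at distinct times, which suggests
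$$\sigma(t)\lesssim\lambda^2\int_{t-1}^t\sigma(u)\,du .$$
The exponential $e^{r_\infty t}$ turns this into an equality. General measurements have no rows or last visits, so a proof needs a substitute for them.

## 4 Results

### 4.1 Information Decomposition

Our main tool is a rigorous form of the inequality above.

**Proposition 1.** *Cut the measurements of a single matrix into blocks of size $\ell=\lceil d/n\rceil$, where $n\in\mathbb N$. Let $\sigma_b$ be the value of $\mathbb E|s|^2$ after block $b$, with $\sigma_b=0$ for $b\le0$. Set $\iota=1$ if the blocks are the batches of an $n$-batch policy, and $\iota=0$ for an arbitrary policy. Then after any block $B$,*
$$\sigma_B\le\frac{\lambda^2\ell}{d}\sum_{k=0}^{n-1}\sigma_{B-k-\iota}+\frac{\lambda^2\sigma_B}{d}+4\lambda^2B+6\lambda^3n\sqrt{B\sigma_B}.$$

The proof is in Appendix B. It records the information collected so far in a $d\times d$ matrix, which is at most about $\sigma_bI$ after block $b$. Each block changes this matrix by rank at most $\ell$. Most directions must therefore still carry an older and smaller value, and these directions play the role of the rows.

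### 4.2 Bounded Growth Under Every Policy

**Proposition 2.** *Fix $\lambda>1$, $N\in\mathbb N\cup\{\infty\}$ and $r>r_N$. For all large $d$, every $N$-batch policy with budget $T$ satisfies $\mathbb E(v^\top x)^2\le Ce^{rT/d}$.*

In tracking, the noise is renewed at each snapshot and the drift discounts the score.

**Proposition 3.** *If $a^2\Gamma_N<1$ and $d$ is large, every $N$-batch policy satisfies $\sup_j\mathbb E(\hat v_j^\top x_j)^2\le C$.*

Both propositions are proved in Appendix C.

### 4.3 Sweep Policy

Fix $N\in\mathbb N$. Define positive weights by
$$m_0=1,\qquad m_b^2=\frac{\lambda^2}{N}\sum_{k=1}^{b\wedge N}m_{b-k}^2 .$$
The policy starts from a unit vector $u_0$. It draws a uniformly random orthogonal decomposition $u_0^\perp=E_1\oplus\dots\oplus E_N$ whose dimensions differ by at most one. Batch $b=1,2,\dots$ has three steps.

1. Let $q_b$ be the unit vector in the direction of $\sum_{k=1}^{b\wedge N}m_{b-k}u_{b-k}$.
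2. Let $V_b=E_i\cap\{u_0,\dots,u_{b-1}\}^\perp$, where $i\equiv b\pmod N$. Query $e^\top Mq_b$ for each $e$ in an orthonormal basis of $V_b$.
3. Let $u_b$ be the unit vector in the direction of $P_{V_b}Mq_b$, where $P_{V_b}$ is the orthogonal projection onto $V_b$.

For $N=1$ this is the Lanczos recursion. For larger $N$, each piece of a product is put to use before the next piece is measured. Using fresh values early is the idea of Gauss–Seidel iteration (Young, 1954). It also appears in coordinate-wise power methods (Lei et al., 2016) and in swept message passing (Manoel et al., 2015). Here the window of length $N$ makes all queries exactly orthogonal, and the weights attain the bound of Proposition 1.

**Proposition 4.** *Fix $\lambda>1$, $\varepsilon\in(0,1)$ and a deterministic $u_0$. Let $\rho=e^{r_N/N}$ and suppose $\rho^B\le d^{1-\varepsilon}$. With probability tending to one,*
$$(u_B^\top x)^2\ge \frac{c\,\rho^B}{\log^2d}\qquad\text{and}\qquad\sum_{b=0}^B(u_b^\top x)^2\le Cd^{1-\varepsilon}\log^2d .$$

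For tracking, fix any unit vector $\hat v_0$. Run $N$ batches on $M_j$ from $u_0=\hat v_{j-1}$, and output
$$\hat v_j=\Gamma_N^{-1/2}\sum_{b=0}^Nm_bu_b .$$
This is a unit vector because $\sum_{b=0}^Nm_b^2=\Gamma_N$.

**Proposition 5.** *If $a^2\Gamma_N>1$ and $d$ is large, this policy satisfies $\mathbb E(\hat v_j^\top x_j)^2\ge cd$ for all $j\ge C\log d$.*

Appendix D proves these two propositions. Comparing the extreme batch sizes gives the following.

**Theorem 3 (Separation).** *(i) For $\lambda>1$, the rates $r_N$ increase strictly to $r_\infty$, and $r_\infty>2r_1=2\log\lambda^2$. As $\lambda\to\infty$, $r_\infty/\lambda^2\to1$.*

*(ii) If $1+\lambda^2<a^{-2}<e^{\lambda^2}$, sequential measurements track the spike with overlap $\Omega(1)$. Every algorithm using one matrix–vector product per snapshot has overlap $O(1/d)$.*

For example, $r_\infty/r_1\approx2.83$ at $\lambda=2$ and $r_\infty/r_1\approx4.10$ at $\lambda=3$. Theorems 1–3 are proved in Appendix E.

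**Remark.** For a single matrix, rotation invariance lets us take $u_0$ to be a coordinate vector and the $E_i$ to be coordinate blocks. A batch then multiplies about $d/N$ rows of $M$ by one vector. The saving over Lanczos therefore also applies to the number of multiplications for a dense matrix.

## 5 Conclusion

We determined the fastest rate at which adaptive linear measurements can amplify information about a spike. This rate gives sharp thresholds for recovery and tracking, and shows that whole matrix–vector products are strictly inefficient for both. Our policies use the value of $\lambda$, the proofs use Gaussian noise, and we do not treat the critical cases $\tau r_N=1$ and $a^2\Gamma_N=1$. The threshold for detection and the case of several spikes are natural next questions.

## Appendix A: Score Tools

This appendix proves Lemma 1 and bounds the information gained in one block. The transcript always includes the policy's random seed. Incomplete blocks are padded with further orthonormal queries.

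We use one standard property of adaptive orthonormal queries, which follows by induction from Gaussian rotation invariance. Given all the spikes and the transcript, the component of $\sqrt{d/2}\,W$ orthogonal to the past queries is standard Gaussian on that subspace. Consequently, given the spikes, the score is a martingale within each snapshot. All its moments are finite, since $|A_tx|\le|x|$.

### A.1 Proof of Lemma 1

We treat snapshot $j$ of the tracking problem. A single matrix is the case $j=1$.

Fix the transcript, which also fixes the queries and $A$. Up to a constant, the likelihood of $X=(x_1,\dots,x_j)$ is
$$\mathcal L(X)=\prod_t\exp\Big(-\tfrac12\big(y_t-\tfrac\kappa2x_{i(t)}^\top A_tx_{i(t)}\big)^2\Big),$$
where $i(t)$ is the snapshot of measurement $t$. Differentiating gives
$$\sum_{i\le j}a^{j-i}\,\nabla_{x_i}\log\mathcal L=s .$$
Under the prior, $\operatorname{Cov}(x_j,x_i)=a^{j-i}I$. Gaussian integration by parts, applied to the vector field $A^2x_j\mathcal L(X)$, yields
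$$\mathbb E_{\rm prior}\big[|Ax_j|^2\mathcal L\big]=\mathbb E_{\rm prior}\big[(\operatorname{tr}A^2+\langle Ax_j,As\rangle)\,\mathcal L\big].$$
Integrating over transcripts, we obtain
$$\mathbb E|Ax_j|^2=1+\mathbb E\langle Ax_j,As\rangle\le1+\tfrac12\mathbb E|Ax_j|^2+\tfrac12\mathbb E|As|^2 .$$
Rearranging proves the first claim. Taking $A=vv^\top$ proves the second. ∎

### A.2 Lemmas

For $v\in\mathbb R^d$, define $L(v):\mathbb R^d\to\mathbb S^d$ by $L(v)e=(ev^\top+ve^\top)/\sqrt2$. This map is linear in $v$.

**Lemma 2.** *With $e_1,\dots,e_d$ the standard basis,*
$$L(v)^*A=\sqrt2\,Av,\qquad L(v)^*L(v)=|v|^2I+vv^\top,\qquad\sum_iL(e_i)L(e_i)^*=2\,\mathrm{Id},$$
$$\langle L(q)e,L(q')e'\rangle=(e^\top e')(q^\top q')+(e^\top q')(q^\top e').$$

*Proof.* The first and last identities follow by expanding the inner products. The second follows from the first. For the third, $\sum_iL(e_i)L(e_i)^*A=\sum_i(Ae_ie_i^\top+e_ie_i^\top A)=2A$. ∎

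Cut the measurements of one matrix or snapshot into blocks of size $\ell$, and define $\iota$ as in Proposition 1. Let $s_b$ be the score after block $b$, let $\sigma_b=\mathbb E|s_b|^2$, and put $\bar s_b=s_{b-\iota}$. Let $P_b$ be the orthogonal projection of $\mathbb S^d$ onto the span of the queries in blocks $1,\dots,b$, with $P_0=0$.

**Lemma 3.** *For each block $b\ge1$,*
$$\sigma_b-\sigma_{b-1}\le\frac{\lambda^2}{d}\Big(4\ell+\mathbb E\operatorname{tr}\big[L(\bar s_b)^*(P_b-P_{b-1})L(\bar s_b)\big]\Big).$$

*Proof.* Martingale increments are orthogonal, so $\sigma_b-\sigma_{b-1}=\kappa^2\sum_t\mathbb E|A_tx|^2$, where $t$ ranges over block $b$. Each such $A_t$ is determined by the transcript at the end of block $b-\iota$. Lemma 1 therefore gives $\mathbb E|A_tx|^2\le2+\mathbb E|A_t\bar s_b|^2$. By Lemma 2, the trace in the statement equals $2\sum_t|A_t\bar s_b|^2$. ∎

## Appendix B: Information Decomposition

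We first telescope the used and unused information as matrices. We then bound the trace of the used part with a rank argument. Lemma 4 controls the cross terms.

### B.1 Proof of Proposition 1

Set $s_b=0$ for $b\le0$, and let $\Delta_b=\bar s_b-\bar s_{b-1}$. The used and unused information are the positive semidefinite matrices
$$G_b=\sum_{j=1}^bL(\bar s_j)^*(P_j-P_{j-1})L(\bar s_j),\qquad U_b=L(\bar s_b)^*(\mathrm{Id}-P_b)L(\bar s_b).$$
Summing Lemma 3 and using $\ell\le d$ gives
$$\sigma_B\le4\lambda^2B+\frac{\lambda^2}{d}\,\mathbb E\operatorname{tr}G_B. \tag{B.1}$$

*Step 1: telescoping.* Put $\Xi_b=L(\bar s_{b-1})^*(\mathrm{Id}-P_{b-1})L(\Delta_b)$. Then
$$\begin{aligned}(G_b+U_b)-(G_{b-1}+U_{b-1})&=L(\bar s_b)^*(\mathrm{Id}-P_{b-1})L(\bar s_b)-U_{b-1}\\&=L(\Delta_b)^*(\mathrm{Id}-P_{b-1})L(\Delta_b)+\Xi_b+\Xi_b^\top\\&\preceq|\Delta_b|^2I+\Delta_b\Delta_b^\top+\Xi_b+\Xi_b^\top .\end{aligned}$$
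Since $U_b\succeq0$ and $G_0=U_0=0$, summing gives
$$G_b\preceq\nu_bI+R_b+Z_b, \tag{B.2}$$
where
$$R_b=\sum_{j\le b}\Delta_j\Delta_j^\top,\qquad\nu_b=\operatorname{tr}R_b,\qquad Z_b=\sum_{j\le b}(\Xi_j+\Xi_j^\top).$$
Note that $\mathbb E\nu_b=\sigma_{b-\iota}$.

*Step 2: the rank argument.* Fix a realization, and set $G_b,R_b,Z_b,\nu_b$ to zero for $b\le0$. The matrix $G_B-G_{B-k}$ is positive semidefinite with rank at most $k\ell$, and its range increases with $k$. We can therefore choose subspaces
$$\{0\}=F_0\subseteq F_1\subseteq\dots\subseteq F_n=\mathbb R^d$$
such that $\dim F_k=\min(k\ell,d)$ and $F_k$ contains the range of $G_B-G_{B-k}$.

For $0\le k<n$, let $\Pi_k$ project onto $F_{k+1}\cap F_k^\perp$. These projections have rank at most $\ell$ and sum to $I$. Also $\Pi_k(G_B-G_{B-k})=0$. By (B.2) and $R_{B-k}\preceq R_B$,
$$\operatorname{tr}(\Pi_kG_B)=\operatorname{tr}(\Pi_kG_{B-k})\le\ell\,\nu_{B-k}+\operatorname{tr}(\Pi_kR_B)+\sqrt\ell\,\|Z_{B-k}\|_F .$$
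Summing over $k$ removes the projections:
$$\operatorname{tr}G_B\le\ell\sum_{k=0}^{n-1}\nu_{B-k}+\nu_B+\sqrt\ell\sum_{k=0}^{n-1}\|Z_{B-k}\|_F .$$
This inequality holds for every realization, so the subspaces need not be adapted. Take expectations, apply Lemma 4, and substitute into (B.1). Since $\sigma_b$ is nondecreasing and $\ell\le d$, the proposition follows. ∎

### B.2 Lemmas

**Lemma 4.** *For $b\le B$, $\ \mathbb E\|Z_b\|_F\le6\lambda\sqrt{Bd\,\sigma_B}$.*

*Proof.* Let $\mathcal G_b$ be generated by $x$ and the transcript at the end of block $b-\iota$. When $b-\iota\le0$, this transcript is just the seed. Then $(\bar s_b)$ is a martingale for $(\mathcal G_b)$, and $P_b$ is $\mathcal G_b$-measurable.

For a unit vector $u$, Bessel's inequality for the orthonormal queries gives
$$\sum_t(u^\top A_tx)^2=\sum_t\big\langle A_t,\tfrac12(ux^\top+xu^\top)\big\rangle^2\le|x|^2 .$$
Hence, given $\mathcal G_{b-1}$, the increment $\Delta_b$ has mean zero and covariance at most $\kappa^2|x|^2I$.

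Write $\Xi_b=KL(\Delta_b)$, where $K=L(\bar s_{b-1})^*(\mathrm{Id}-P_{b-1})$ is $\mathcal G_{b-1}$-measurable. Then $\Xi_b$ is a martingale difference. By Lemma 2,
$$\begin{aligned}\mathbb E\big[\|\Xi_b\|_F^2\mid\mathcal G_{b-1}\big]&\le\kappa^2|x|^2\sum_i\|KL(e_i)\|_F^2=2\kappa^2|x|^2\|K\|_F^2\\&\le2\kappa^2(d+1)|x|^2|\bar s_{b-1}|^2\le8\lambda^2|x|^2|\bar s_{b-1}|^2 .\end{aligned}$$
Orthogonality of martingale differences now gives
$$\mathbb E\big[\|Z_b\|_F^2\mid x\big]\le32\lambda^2B\,|x|^2\,\mathbb E\big[|s_B|^2\mid x\big].$$
Take square roots and apply Cauchy–Schwarz over $x$, using $\mathbb E|x|^2=d$. ∎

## Appendix C: Bounded Growth Under Every Policy

For a single matrix we compare Proposition 1 with a geometric sequence. For tracking, Lemma 3 is enough.

### C.1 Proof of Proposition 2

Since $\mathbb E(v^\top x)^2\le d$, we may assume $T\le d\log d/r$. If $N$ is finite, take $n=N$ and $\iota=1$. If $N=\infty$, take $\iota=0$ and a large fixed $n$. Put $\rho=e^{r/n}$. By (3.1) and $r>r_N$, together with convergence of Riemann sums when $N=\infty$,
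$$\frac{\lambda^2}{n}\sum_{k=0}^{n-1}\rho^{-k-\iota}=1-3\eta\qquad\text{for some }\eta>0 .$$

Let $B_0=\lceil T/\ell\rceil$, and let $K=\max_{B\le B_0}\rho^{-B}\sigma_B$. Apply Proposition 1 at a maximizing $B$, and use
$$6\lambda^3n\sqrt{B\sigma_B}\le\eta\sigma_B+9\lambda^6n^2B/\eta .$$
Because $\ell/d\to1/n$, for large $d$ we get
$$K\le(1-2\eta)K+\eta K+CB\rho^{-B}.$$
The last term is bounded uniformly in $B$, so $K\le C$. Thus $\sigma_{B_0}\le C\rho^{B_0}\le Ce^{rT/d}$, and Lemma 1 completes the proof. ∎

### C.2 Proof of Proposition 3

The $\ell$ largest eigenvalues of $L(v)L(v)^*$ sum to $(\ell+1)|v|^2$, and $P_b-P_{b-1}$ is a projection of rank $\ell$. Within a snapshot, Lemma 3 therefore gives
$$\sigma_b-\sigma_{b-1}\le4\lambda^2+\frac{\lambda^2(\ell+1)}{d}\,\sigma_{b-\iota}.$$
Here $\sigma_0$ is the second moment of the score at the start of the snapshot.

For finite $N$, use $\iota=1$. Iterating over the $N$ batches gives
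$$\sigma_N\le(\Gamma_N+o(1))\,\sigma_0+C .$$
For $N=\infty$, use $\iota=0$ and $n>\lambda^2$ blocks. Then
$$\sigma_n\le\big((1-\lambda^2/n)^{-n}+o(1)\big)\,\sigma_0+C,$$
and the factor is arbitrarily close to $e^{\lambda^2}$ when $n$ is large.

Passing to the next snapshot multiplies $\mathbb E|s|^2$ by $a^2$. Since $a^2\Gamma_N<1$, the recursion across snapshots is a contraction for large $d$. Hence $\mathbb E|s|^2\le C$ at all times, and Lemma 1 applies. ∎

## Appendix D: Sweep Policy

The vectors $u_0,u_1,\dots$ are orthonormal by construction. Define
$$z_b=\frac{u_b^\top x}{m_b},\qquad S_b=\sum_{j<b}(u_j^\top x)^2,\qquad p_{b,k}=\frac{\lambda^2m_{b-k}^2}{Nm_b^2}\quad(1\le k\le b\wedge N).$$
For each $b$, the numbers $p_{b,k}$ sum to one. Lemma 5, proved in Section D.3, gives the recursion
$$z_b=c_b\sum_kp_{b,k}z_{b-k}+c_b'\,\frac{\zeta_b}{m_b}. \tag{D.1}$$
The $\zeta_b$ are independent standard Gaussians, and $c_b,c_b'\ge0$. On an event $\mathcal E$ of probability at least $1-e^{-c\log^2d}$,
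$$|\zeta_b|\le\log d,\qquad c_b+c_b'\le C,\qquad|c_b-1|+|c_b'-1|\le C\big(d^{-1/3}+S_b/d\big). \tag{D.2}$$
Thus $z_b$ is nearly an average of its predecessors, and the overlap grows in proportion to $m_b$.

### D.1 Proof of Proposition 4

By (3.1), for $b\ge N$ the ratio $m_b^2/\rho^b$ is a weighted average of its $N$ predecessors. Hence $c\rho^b\le m_b^2\le C\rho^b$. In particular, $K=2\sum_{b\ge0}1/m_b$ is finite. Note also that $B=O(\log d)$.

Work on $\mathcal E\cap\{|z_0|\le\log d\}$, and set $\delta=d^{-\varepsilon/4}$. We show by induction that $|z_b|\le K\log d$ for $b\le B$. If this holds before index $b$, then
$$S_b\le Cd^{1-\varepsilon}\log^2d .$$
By (D.2), for large $d$ all coefficients up to index $b$ are then within $\delta$ of one. Iterating (D.1) gives
$$\max_{j\le b}|z_j|\le(1+\delta)^b\sum_{j\le b}\frac{\log d}{m_j}\le K\log d .$$
This closes the induction and proves the second claim.

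Let $\bar z_b$ solve (D.1) with $c_b=c_b'=1$ and $\bar z_0=z_0$. Subtracting the two recursions gives
$$|z_b-\bar z_b|\le\max_{j<b}|z_j-\bar z_j|+C\delta\log d .$$
Therefore $|z_B-\bar z_B|\le C\delta\log^2d=o(1/\log d)$.

Since the weights sum to one, $\bar z_B$ equals $z_0$ plus a deterministic linear combination of $\zeta_1,\dots,\zeta_B$. The variable $z_0=u_0^\top x$ is standard Gaussian and independent of these. Hence $\mathbb P(|\bar z_B|\le2/\log d)\to0$. With probability tending to one, $|u_B^\top x|=m_B|z_B|\ge m_B/\log d$. ∎

### D.2 Proof of Proposition 5

Write $H_j=\hat v_j^\top x_j$. In snapshot $j$,
$$z_0=aH_{j-1}+\sqrt{1-a^2}\,\zeta_0,\qquad H_j=\Gamma_N^{-1/2}\sum_{b=0}^Nm_b^2z_b,$$
where $\zeta_0=\hat v_{j-1}^\top w_j$. Listed chronologically over all snapshots, the variables $\zeta_0,\dots,\zeta_N$ are standard Gaussian given everything before them.

*One snapshot.* Fix $\gamma$ with $1<\gamma<a\sqrt{\Gamma_N}$. Let $D=|z_0|$, and let $D'$ be the same quantity in the next snapshot. Suppose that $\mathcal E$ holds. Suppose also that $\zeta_1,\dots,\zeta_N$ and the next $\zeta_0$ are at most $\eta D$ in absolute value. We claim that for small fixed $\eta$ and large $d$,
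$$\min(|H_j|,D')\ge c_0D,\qquad\text{and}\qquad D'\ge\gamma D\quad\text{if }D\le\eta\sqrt d, \tag{D.3}$$
where $c_0=a/(2\sqrt{\Gamma_N})$. Constants in the next two paragraphs do not depend on $\eta$.

By symmetry, assume $z_0=D$. The coefficients in (D.1) are nonnegative and bounded, so induction gives $z_b\ge-C\eta D$ and $|z_b|\le CD$ for $b\le N$. Thus $H_j\ge\Gamma_N^{-1/2}(1-C\eta)D$. Since $D'\ge aH_j-\eta D$, the first part of (D.3) follows.

If $D\le\eta\sqrt d$, then $S_b\le C\eta^2d$. By (D.1) and (D.2), $|z_b-D|\le C\eta D$ for large $d$. Hence $H_j\ge\sqrt{\Gamma_N}(1-C\eta)D$, which gives the second part.

*Amplifying a probe.* Choose a constant $K\ge1$ with $i+2\le\eta K\gamma^i$ for all $i\ge0$. Let $n=\lceil\log d/\log\gamma\rceil$, and fix $j>n$. Consider the event on which both of the following hold:

- $|z_0|\ge K$ in snapshot $j-n$;
- for $0\le i\le n$, every other $\zeta$ variable of snapshot $j-n+i$ has absolute value at most $i+1$.

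Whatever happened earlier, this event has probability at least
$$p=\mathbb P\big(\sqrt{1-a^2}\,\zeta\ge K\big)\prod_{i\ge0}\mathbb P(|\zeta|\le i+1)^{N+1}>0,$$
where $\zeta$ is standard Gaussian. Intersecting it with the $n+1$ events $\mathcal E$ loses only $o(1)$ in probability, uniformly in $j$.

Let $D_i$ be the value of $|z_0|$ in snapshot $j-n+i$. On the intersection, induction with (D.3) gives
$$D_i\ge\min\big(K\gamma^i,\ c_0\eta\sqrt d\big).$$
Indeed, this bound ensures $i+2\le\eta D_i$ for large $d$, so (D.3) applies. If $D_i\le\eta\sqrt d$, the next value is at least $\gamma D_i$. Otherwise it is at least $c_0\eta\sqrt d$.

It follows that $|H_j|\ge c_0^2\eta\sqrt d$ with probability at least $p/2$. ∎

### D.3 Lemmas

**Lemma 5.** *Let $u_0$ be any unit vector such that $(x,u_0)$ is independent of $W$. Run at most $\log^2d$ batches. Then (D.1) and (D.2) hold, and each $\zeta_b$ is standard Gaussian given $x$ and everything before batch $b$.*

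*Proof.* We first check that the queries $L(q_b)e$ are orthonormal. Let $b'\le b$, $e\in V_b$ and $e'\in V_{b'}$. Since $q_{b'}\in\operatorname{span}(u_0,\dots,u_{b'-1})$, we have $e^\top q_{b'}=0$. By Lemma 2,
$$\langle L(q_b)e,L(q_{b'})e'\rangle=(e^\top e')(q_b^\top q_{b'}).$$
This gives orthonormality within a batch. If $N$ does not divide $b-b'$, then $e^\top e'=0$. If $b-b'\ge N$, then $q_b$ and $q_{b'}$ involve disjoint sets of the $u_i$, so $q_b^\top q_{b'}=0$.

Put $h_b=q_b^\top x$ and $n_b=|P_{V_b}x|$. Orthonormality implies that
$$f_b:=\sqrt d\,P_{V_b}Mq_b=\frac{\lambda h_b}{\sqrt d}\,P_{V_b}x+\omega_b,$$
where $\omega_b$ is standard Gaussian on $V_b$ given $x$ and the past. Let $\zeta_b$ be the coordinate of $\omega_b$ along $P_{V_b}x$, or along any fixed direction of $V_b$ if $n_b=0$. Then
$$u_b^\top x=\frac{n_b}{|f_b|}\Big(\frac{\lambda h_bn_b}{\sqrt d}+\zeta_b\Big).$$
The definitions of $q_b$ and $m_b$ give $\lambda h_b/\sqrt N=m_b\sum_kp_{b,k}z_{b-k}$. Hence (D.1) holds with
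$$c_b'=\frac{n_b}{|f_b|},\qquad c_b=c_b'\,n_b\sqrt{N/d}.$$

Let $\mathcal E$ be the event that $|\zeta_b|\le\log d$ for all $b$, and that each of
$$|x|^2-d,\qquad|P_{E_i}x|^2-\frac{|x|^2-z_0^2}{N},\qquad|\omega_b|^2-\frac dN$$
is at most $d^{2/3}$ in absolute value for all $i$ and $b$. Note that $\dim V_b=d/N+O(\log^2d)$. Gaussian, chi-squared and beta tail bounds give $\mathbb P(\mathcal E^c)\le e^{-c\log^2d}$.

On $\mathcal E$, we have $n_b^2\le2d$ and $|f_b|^2\ge|\omega_b|^2-\zeta_b^2\ge d/(2N)$. Thus $c_b+c_b'\le C$.

The space $V_b$ is obtained from some $E_i$ by removing the earlier vectors $u_j$ that lie in it. Therefore
$$n_b^2=d/N+O(d^{2/3}+S_b).$$
Since $h_b^2\le S_b$, we also have
$$|f_b|^2=|\omega_b|^2+\frac{2\lambda h_bn_b\zeta_b}{\sqrt d}+\frac{\lambda^2h_b^2n_b^2}{d}=\frac dN+O(d^{2/3}+S_b).$$
These estimates give the last bound in (D.2) when $S_b/d$ is below a small constant. Otherwise that bound follows from $c_b+c_b'\le C$. ∎

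## Appendix E: Proofs of the Main Theorems

We use one published result (Capitaine et al., 2009; Benaych-Georges and Nadakuditi, 2011).

**Fact.** *Let $M=\mu\theta\theta^\top+W$, where $\theta$ is a unit vector independent of the GOE matrix $W$ and $\mu\to\lambda>1$. In probability, the top eigenvalue tends to $\lambda+1/\lambda$, the largest absolute value of the other eigenvalues tends to $2$, and $(v_1^\top\theta)^2\to1-\lambda^{-2}$.*

The usual statement has $\mu=\lambda$. The version above follows because the two matrices differ by $o(1)$ in operator norm.

### E.1 Proof of Theorem 3(i)

The left side of the first equation in (3.1), as a function of $r>0$, equals
$$\frac{\lambda^2(1-e^{-r})}{N(e^{r/N}-1)} .$$
It decreases strictly in $r$. It also increases strictly in $N$ to $\lambda^2(1-e^{-r})/r$. Hence $r_N$ increases strictly to $r_\infty$, and $r_1=\log\lambda^2$. With $r=r_\infty$,
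$$\lambda^2=\frac{r}{1-e^{-r}}=e^{r/2}\,\frac{r/2}{\sinh(r/2)}<e^{r/2},$$
so $r_\infty>2\log\lambda^2$. In particular $r_\infty\to\infty$ as $\lambda\to\infty$, and $r_\infty/\lambda^2=1-e^{-r_\infty}\to1$. ∎

### E.2 Proof of Theorem 1

An $N$-batch policy is also an $\infty$-batch policy, and $r_N\to r_\infty$. It therefore suffices to construct policies for finite $N$.

*Part (a).* Proposition 2, with $r$ decreasing to $r_N$, bounds the overlap by $d^{\tau r_N-1+o(1)}$. Proposition 4, with $B=\lfloor T/\lceil d/N\rceil\rfloor$ and output $u_B$, attains this exponent.

Suppose that, along a subsequence, some policy has $|v^\top v_1|\ge c$ with probability at least $c$. By the Fact, a constant number of power iterations started from $v$ gives overlap $\Omega(1)$. These iterations cost only $O(d)$ further measurements. This contradicts Proposition 2 for any $r>r_N$ with $\tau r<1$.

*Part (b).* Fix a small $\varepsilon>0$. Run the sweep policy for the largest $B$ with $\rho^B\le d^{1-\varepsilon}$. Let $H=\operatorname{span}(u_0,\dots,u_{B-1})^\perp$, so that $u_B\in H$.

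Every $q_b$ used so far lies in $H^\perp$. Hence all past queries are orthogonal to every symmetric matrix supported on $H$. Given $x$ and the transcript, the compression of $M$ to $H$ is therefore
$$M_H=\frac\lambda d\,x_Hx_H^\top+W_H,\qquad x_H=P_Hx,$$
where $\sqrt{d/2}\,W_H$ is a standard Gaussian symmetric matrix on $H$. We have $\dim H=d-O(\log d)$, and Proposition 4 gives $|x_H|^2/d\to1$. The Fact thus applies to $M_H$.

Let $v'$ be the top eigenvector of $M_H$, and put $\theta_H=x_H/|x_H|$. Choose the sign so that $v'^\top\theta_H\ge0$. By rotation invariance, the component of $v'$ orthogonal to $\theta_H$ has a uniformly random direction in $H\cap\theta_H^\perp$. Hence
$$u_B^\top v'=(v'^\top\theta_H)(u_B^\top\theta_H)+O_{\mathbb P}(d^{-1/2}).$$
By Proposition 4, $|u_B^\top\theta_H|\ge cd^{-\varepsilon/2}/\log d$ with probability tending to one. So $|u_B^\top v'|\ge d^{-\varepsilon}$ with probability tending to one.

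Fix $\chi$ with $2/(\lambda+1/\lambda)<\chi<1$. Apply $k=\lceil2\varepsilon\log d/\log(1/\chi)\rceil$ power iterations of $M_H$ to $u_B$, and call the resulting unit vector $v$. With probability tending to one, the tangent of its angle with $v'$ is at most $\chi^kd^\varepsilon\le d^{-\varepsilon}$. Thus
$$v^\top Mv=v^\top M_Hv\to\lambda+1/\lambda .$$
The Fact applied to $M$ now forces $(v^\top v_1)^2\to1$.

Each power iteration takes $N$ batches of queries $e^\top Mq$. The total cost is
$$\lceil d/N\rceil(B+Nk)\le\Big(\frac1{r_N}+\frac{2\varepsilon}{\log(1/\chi)}+o(1)\Big)d\log d,$$
which is below $T$ when $\varepsilon$ is small enough. ∎

### E.3 Proofs of Theorem 2 and Theorem 3(ii)

Theorem 2(a) is Proposition 3. For finite $N$, Theorem 2(b) is Proposition 5. If $N=\infty$ and $a^2e^{\lambda^2}>1$, choose a finite $N'$ with $a^2\Gamma_{N'}>1$. The corresponding sweep uses $d-1$ measurements per snapshot, so it is admissible. Theorem 3(ii) follows from Theorem 2 with $N=1$ and $N=\infty$. ∎
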